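\documentclass[twocolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vn}[1]{\lvert #1\rvert_2}
\newcommand{\sn}[1]{\lVert #1\rVert_\infty}

\begin{document}

\begin{frontmatter}

\title{A maximum principle proof of the string stability estimate for vehicle platoons with integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Silva, Donaire, McFadyen and Ford bounded the tracking error of a bidirectional platoon with integral action, assuming that the couplings vanish at the desired configuration and that, in suitable coordinates, the contraction of each vehicle dominates its coupling to its neighbours. This note gives a short, self-contained proof of their estimate, with the same decay rate and gain. The proof applies the scalar mean value theorem at the vehicle and time at which the estimate would be violated the most. As in the original proof, disturbances are taken per unit mass and the coupling Jacobians are those given by the chain rule. An example shows that an index in the printed formula for these Jacobians must be corrected when the vehicles use different coordinate changes.
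\end{abstract}

\end{frontmatter}

\section{Introduction}
A platoon controller should keep tracking errors small however many vehicles are on the road. This requirement, called string stability, was formalised for nonlinear systems in \cite{Swaroop1996} and extended to disturbance string stability (DSS) in \cite{Besselink2017}. Monteil, Russo and Shorten \cite{Monteil2019} showed that bounds on the Jacobian of each vehicle imply DSS of a bidirectional platoon. Silva, Donaire, McFadyen and Ford \cite{Silva2021} added integral action and obtained an estimate in which the effect of constant disturbances decays exponentially.

The proof in \cite{Silva2021} transforms the closed loop and invokes \cite[Theorem~1]{Monteil2019}, where most of the work is done. There, the stacked error is written as the solution of a linear system with an averaged Jacobian. The Dini derivative of its block maximum norm is bounded through the induced matrix measure, following \cite{Desoer1972}. Subadditivity takes the measure inside the average, a lemma from \cite{Russo2013} compares it with the measure of an $N\times N$ matrix, and Gr\"onwall's inequality concludes.

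Later work on general networks with delays follows the same route with a Halanay-type inequality \cite{Xie2021}. Estimates of this kind can also be derived from the theory of weak pairings \cite{Davydov2022}, and Lyapunov conditions for bounds independent of the network size are given in \cite{Besselink2018}.

The contribution of this note is a proof of the main result of \cite{Silva2021}, under its Jacobian conditions, that needs none of these tools. We compare each vehicle directly with the claimed bound and differentiate a single scalar function. The proof allows nonlinear vehicle dynamics, arbitrary invertible coordinate changes and bounded measurable disturbances. Two slips in the printed statement, an index and a mass factor, are resolved as in the proof in \cite{Silva2021}, and we show that the estimate can fail otherwise.

The ingredients are classical. Examining the point of largest violation is the usual way to prove a maximum principle \cite{Protter1967,Walter1970}, and attending only to the subsystem with the largest error is the idea behind max-type Lyapunov functions \cite{Dashkovskiy2010,Besselink2018}. The controller, the shifted integral state and the sufficient conditions come from \cite{Monteil2019,Silva2021}.

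Section~\ref{sec:Problem} describes the platoon. Section~\ref{sec:Analysis} states the conditions and proves the estimate. Section~\ref{sec:Example} gives the example concerning the index, and Section~\ref{sec:Conclusion} concludes.

\section{Notation and Problem Formulation}\label{sec:Problem}
\subsection{Notation}
The Euclidean norm is $\vn{\cdot}$, the induced matrix norm is $\lVert\cdot\rVert_2$, and $\sn{w}=\sup_{t\ge0}\vn{w(t)}$. The extreme singular values of a square matrix $A$ are $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$. The largest eigenvalue of $(A+A^T)/2$ is $\mu_2(A)$, so that $y^TAy\le\mu_2(A)\vn{y}^2$. Maxima and minima over vehicles run over $\{1,\dots,N\}$.

\subsection{Problem Formulation}
The platoon has $N\ge1$ vehicles with dynamics
\begin{equation}\label{eq:sys}
\begin{split}
\dot x_{1i}&=f_{1i}(x_i),\\
\dot x_{2i}&=f_{2i}(x_i)+u_i+d_i,
\end{split}
\end{equation}
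where $x_i=[x_{1i}^T\;x_{2i}^T]^T\in\mathbb{R}^{2n}$. We write $f_i=[f_{1i}^T\;f_{2i}^T]^T$. The disturbance is $d_i=\bar w_i+w_i(t)$, with $\bar w_i$ constant and $w_i$ bounded and measurable. The desired configuration satisfies $\dot x_i^\star=f_i(x_i^\star)$ for $t\ge0$. The controller of \cite{Silva2021} is
\begin{equation}\label{eq:ctrl}
\begin{split}
u_i&=h_{i,i-1}+\varepsilon_ih_{i,i+1}+h_i^0+k\zeta_i,\\
\dot\zeta_i&=g_{i,i-1}+\varepsilon_ig_{i,i+1}+g_i^0,
\end{split}
\end{equation}
with $\varepsilon_i\in[0,1]$ and $k\neq0$. Here $h_{i,j}$ and $g_{i,j}$ depend on $(t,x_i,x_j)$, while $h_i^0$ and $g_i^0$ depend on $(t,x_i,x_0)$. These functions and the $f_i$ are smooth. The reference $x_0=x_0^\star$ is a given continuous signal, and $h_{N,N+1}=g_{N,N+1}=0$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

\begin{defn}[Disturbance String Stability]\label{def:dss}
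Following \cite{Besselink2017}, the platoon is DSS if there are functions $\gamma$ of class $\mathcal{KL}$ and $\Gamma$ of class $\mathcal{K}$, independent of $N$, such that all solutions satisfy, for $t\ge0$,
\begin{equation*}
\begin{split}
\max_i\vn{x_i(t)-x_i^\star(t)}&\le\gamma\bigl(\max_i\vn{x_i(0)-x_i^\star(0)},t\bigr)\\
&\quad+\Gamma\bigl(\max_i\sn{d_i}\bigr).
\end{split}
\end{equation*}
\end{defn}

The aim is an estimate of this type in which $\bar w_i$ appears only in a decaying term.

\section{Controller Analysis}\label{sec:Analysis}
\subsection{Sufficient Conditions for String Stability}
As in \cite{Silva2021}, put $\xi_i=\zeta_i+k^{-1}\bar w_i$, $z_i=[x_i^T\;\xi_i^T]^T$ and $z_i^\star=[x_i^{\star T}\;0]^T$. Let $z$ and $z^\star$ be the stacked vectors. Since $k\zeta_i+\bar w_i=k\xi_i$, the closed loop is
\begin{equation}\label{eq:cl}
\begin{split}
\dot z_i&=\Phi_i(t,z)+p_i(t),\\
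\Phi_i&=\phi_i+H_{i,i-1}+\varepsilon_iH_{i,i+1}+H_i^0,
\end{split}
\end{equation}
where $\phi_i=[f_i^T\;0]^T$ and
\begin{equation*}
H_{i,j}=\begin{bmatrix}0\\h_{i,j}\\g_{i,j}\end{bmatrix},\quad
H_i^0=\begin{bmatrix}0\\h_i^0+k\xi_i\\g_i^0\end{bmatrix},\quad
p_i=\begin{bmatrix}0\\w_i\\0\end{bmatrix}.
\end{equation*}
Let $T_1,\dots,T_N$ be any constant invertible $3n\times3n$ matrices. The choice in \cite{Silva2021} is
\begin{equation}\label{eq:T}
T_i=\begin{bmatrix}I_n&\alpha_i&0\\0&I_n&\beta_i\\0&0&I_n\end{bmatrix},\qquad \alpha_i,\beta_i\in\mathbb{R}^{n\times n}.
\end{equation}
For $j=i\pm1$ in $\{1,\dots,N\}$, define
\begin{equation}\label{eq:J}
J_{i,i}=T_i\frac{\partial\Phi_i}{\partial z_i}T_i^{-1},\qquad
J_{i,j}=T_i\frac{\partial H_{i,j}}{\partial z_j}T_j^{-1}.
\end{equation}
Terms containing $J_{1,0}$ or $J_{N,N+1}$ are read as zero. The sufficient conditions are the following, for every $i$ and some constants $c\ne0$ and $b>0$.
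\begin{description}
\item[C1*] $H_{i,i-1}$, $H_{i,i+1}$ and $H_i^0$ vanish along $z^\star$.
\item[C2*] $\mu_2(J_{i,i})\le-c^2$ and $\lVert J_{i,i\pm1}\rVert_2\le b$ for all $(t,z)$.
\item[C3*] $\varepsilon_i<c^2/b-1$.
\end{description}
The decay rate, which is positive by \textbf{C3*}, and the gain are
\begin{equation*}
\bar c^2=c^2-b(1+\max_i\varepsilon_i),\qquad
K=\frac{\max_i\sigma_{\max}(T_i)}{\min_i\sigma_{\min}(T_i)}.
\end{equation*}

\subsection{String Stability with Constant Disturbance Rejection}
The following proposition and its corollary are the main result of \cite{Silva2021}.

\begin{prop}[Estimate for the Augmented System]\label{prop:main}
Under \textbf{C1*}, \textbf{C2*} and \textbf{C3*}, every solution of \eqref{eq:cl} extends to all $t\ge0$ and satisfies
\begin{equation}\label{eq:main}
\begin{split}
\max_i\vn{z_i(t)-z_i^\star(t)}&\le Ke^{-\bar c^2t}\max_i\vn{z_i(0)-z_i^\star(0)}\\
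&\quad+K\frac{1-e^{-\bar c^2t}}{\bar c^2}\max_i\sn{w_i}.
\end{split}
\end{equation}
\end{prop}

\begin{pf}
Put $y_j=T_j(z_j-z_j^\star)$, $D=\max_j\sn{T_jp_j}$ and
\begin{equation*}
r(t)=e^{-\bar c^2t}\max_j\vn{y_j(0)}+\frac{1-e^{-\bar c^2t}}{\bar c^2}D,
\end{equation*}
so that $r\ge0$ and $\dot r=D-\bar c^2r$. We claim that, as long as the solution exists,
\begin{equation}\label{eq:claim}
\vn{y_j(t)}\le r(t)\quad\text{for all }j.
\end{equation}
Suppose that \eqref{eq:claim} fails at a time $\tau$. Let $(i,s)$ maximise $\vn{y_j(t)}-r(t)$ over $(j,t)\in\{1,\dots,N\}\times[0,\tau]$. The maximum is positive, so $s>0$ and
\begin{equation*}
R:=\vn{y_i(s)}=\max_j\vn{y_j(s)}>r(s).
\end{equation*}
In particular, $\nu=y_i/\vn{y_i}$ is defined and continuous near $s$. By \textbf{C1*}, $\dot z_i^\star=\Phi_i(t,z^\star)$. Since $\nu^TT_ip_i\le D$, for almost all $t$ near $s$ we have
\begin{equation}\label{eq:psi}
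\begin{split}
&\frac{d}{dt}\bigl(\vn{y_i}-r\bigr)=\nu^T\dot y_i-D+\bar c^2r\\
&\quad\le\nu^TT_i\bigl[\Phi_i(t,z)-\Phi_i(t,z^\star)\bigr]+\bar c^2r=:\psi(t).
\end{split}
\end{equation}
Freeze all signals at $t=s$ and apply the mean value theorem to the real function $\theta\mapsto\nu^TT_i\Phi_i(s,z^\star+\theta(z-z^\star))$ on $[0,1]$. With the blocks \eqref{eq:J} evaluated at the intermediate point, \textbf{C2*} and $y_i=R\nu$ give
\begin{align*}
\psi(s)&=\nu^T\bigl(J_{i,i}y_i+J_{i,i-1}y_{i-1}+\varepsilon_iJ_{i,i+1}y_{i+1}\bigr)+\bar c^2r\\
&\le(-c^2+b+\varepsilon_ib)R+\bar c^2r\le-\bar c^2(R-r)<0.
\end{align*}
As $\psi$ is continuous, it is negative on some interval $[s-\delta,s]$ with $0<\delta<s$. By \eqref{eq:psi}, $\vn{y_i}-r$ is larger at $s-\delta$ than at $s$. This contradicts the choice of $(i,s)$ and proves \eqref{eq:claim}.

The bound \eqref{eq:claim} excludes finite escape time. It yields \eqref{eq:main} because $\vn{p_j}=\vn{w_j}$ and, for every vector $v$,
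$\sigma_{\min}(T_j)\vn{v}\le\vn{T_jv}\le\sigma_{\max}(T_j)\vn{v}$. \hfill\qed
\end{pf}

Inequality \eqref{eq:claim} is the estimate for the transformed system in \cite{Silva2021}. Its proof does not use the block structure of $H_{i,j}$, $H_i^0$ or $p_i$. With $T_i=I$ and no integral state, the same lines therefore prove \cite[Theorem~1]{Monteil2019}.

The argument is short because the maximising index is chosen before anything is differentiated. The maximum over vehicles is never differentiated, so neither its Dini derivative nor its matrix measure is needed. The projection onto $\nu$ reduces the increment of $\Phi_i$ to a scalar, so the Jacobian need not be averaged.

\begin{cor}[Estimate for the Original System]\label{cor:orig}
Under \textbf{C1*}, \textbf{C2*} and \textbf{C3*}, every solution of \eqref{eq:sys}--\eqref{eq:ctrl} satisfies, for $t\ge0$,
\begin{equation}\label{eq:orig}
\begin{split}
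\max_i\vn{x_i(t)&-x_i^\star(t)}\le Ke^{-\bar c^2t}\max_i\vn{x_i(0)-x_i^\star(0)}\\
&+Ke^{-\bar c^2t}\max_i\vn{\zeta_i(0)+k^{-1}\bar w_i}\\
&+K\frac{1-e^{-\bar c^2t}}{\bar c^2}\max_i\sn{w_i}.
\end{split}
\end{equation}
\end{cor}

\begin{pf}
We have
\begin{equation*}
\vn{x_i-x_i^\star}\le\vn{z_i-z_i^\star}\le\vn{x_i-x_i^\star}+\vn{\zeta_i+k^{-1}\bar w_i}.
\end{equation*}
In \eqref{eq:main}, use the first inequality at time $t$ and the second at time $0$. \hfill\qed
\end{pf}

If the disturbances are constant, \eqref{eq:orig} shows that the errors vanish exponentially. If $K\le K_0$ and $\bar c^2\ge\lambda_0>0$ for all $N$, the estimate is uniform in the platoon length. In that case, for $\zeta_i(0)=0$, the splitting $\bar w_i=0$, $w_i=d_i$ gives Definition~\ref{def:dss} with $\gamma(a,t)=K_0e^{-\lambda_0t}a$ and $\Gamma(a)=K_0a/\lambda_0$.

\subsection{Comparison with the Printed Statement}
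The car model of \cite{Silva2021} is the case $f_{1i}=x_{2i}$, $f_{2i}=0$ of \eqref{eq:cl}. In the arXiv text of \cite{Silva2021}, the statement and its proof differ in two places, and in both we have followed the proof.

First, the car model is printed with the input $p_i/m_i$, where $m_i$ is the vehicle mass, but the proof uses $p_i$. For the input $p_i/m_i$, Proposition~\ref{prop:main} gives \eqref{eq:main} with $\sn{w_i}/m_i$ in place of $\sn{w_i}$. This implies the printed bound whenever all $m_i\ge1$. The factor cannot be dropped for all masses. With $N=1$, zero initial error and constant $w_1\ne0$, the error is $t\vn{w_1}/m_1+o(t)$ as $t\to0$, whereas the printed bound is $Kt\vn{w_1}+o(t)$. The bound thus fails if $m_1<1/K$.

Second, the proof in \cite{Silva2021} defines the coupling block as the derivative of $T_iH_{i,j}$ with respect to $T_jz_j$. This is $J_{i,j}$ in \eqref{eq:J}, the form also used in \cite[Proposition~3]{Xie2021}. The formula displayed in the statement amounts instead to
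\begin{equation}\label{eq:Jhat}
\hat J_{i,j}=T_i\frac{\partial H_{i,j}}{\partial z_j}T_i^{-1}.
\end{equation}
The two agree when the $T_i$ are equal, as in the simulations of \cite{Silva2021}. For unequal $T_i$, the next section shows that the statement with \eqref{eq:Jhat} is false.

\section{Example}\label{sec:Example}
We construct an unstable platoon that satisfies \textbf{C1*}, \textbf{C2*} and \textbf{C3*} with $\hat J_{i,j}$ in place of $J_{i,j}$. The proofs above do not depend on it.

Take $N=n=2$, $x_i=[q_i^T\;v_i^T]^T$, $f_{1i}=v_i$ and $f_{2i}=0$. Let the reference, the desired configuration and the disturbances be zero. Set $\varepsilon_i=1$ and $k=122/11$, and use \eqref{eq:T} with $\beta_i=-11I_2$ and
\begin{equation*}
\alpha_1=\operatorname{diag}(0.01,0.99),\qquad\alpha_2=\operatorname{diag}(0.99,0.01).
\end{equation*}
Let $E_{ij}$ be the $2\times2$ matrix with a one in position $(i,j)$ and zeros elsewhere. Put $h_{1,0}=g_{1,0}=0$ and, for $\{i,j\}=\{1,2\}$,
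\begin{align*}
h_i^0&=-122(I_2-\alpha_i)(q_i+\alpha_iv_i)-2v_i,\\
g_i^0&=-\bigl(11(I_2-\alpha_i)+\tfrac1{11}\alpha_i\bigr)(q_i+\alpha_iv_i)-\tfrac1{11}v_i,\\
g_{i,j}&=0.4\,E_{ij}(q_j+\alpha_iv_j),\qquad h_{i,j}=11g_{i,j}.
\end{align*}
The couplings are linear, so \textbf{C1*} holds. After a permutation of coordinates, $J_{i,i}$ is block diagonal, with one block
\begin{equation*}
\begin{bmatrix}-122a(1-a)&\;1-2a\;&\eta\\2a-1&-1&1/11\\-\eta&-1/11&-1\end{bmatrix}
\end{equation*}
for each $a\in\{0.01,0.99\}$, where $\eta=11(1-a)+a/11$. Both blocks have symmetric part $\operatorname{diag}(-1.2078,-1,-1)$, so we may take $c=1$.

Next, $T_iH_{i,j}=[0.11g_{i,j}^T\;\;0\;\;g_{i,j}^T]^T$, and $q_j+\alpha_iv_j$ is the first block of $T_iz_j$. Hence
\begin{equation*}
\lVert\hat J_{i,j}\rVert_2=0.4\sqrt{1+0.11^2}<0.41=:b.
\end{equation*}
Condition \textbf{C3*} holds because $2b<1$.

Now consider the states in which the first components of $(q_1,v_1,\xi_1)$ equal the second components of $(q_2,v_2,\xi_2)$ and all other components are zero. They form an invariant subspace. On it, the common value $(q,v,\xi)$ obeys $\dot q=v$ and
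\begin{equation*}
\dot v=-120.78(q+0.01v)-2v+k\xi+4.4(q+0.99v),
\end{equation*}
while $\dot\xi$ depends only on $q$ and $v$. This linear system has trace $-1.2078-2+4.356>0$. It therefore has an exponentially growing solution, which violates \eqref{eq:main}.

\section{Conclusion}\label{sec:Conclusion}
Under conditions \textbf{C1*}, \textbf{C2*} and \textbf{C3*} on the Jacobian blocks \eqref{eq:J}, the string stability estimate of \cite{Silva2021} follows from one application of the mean value theorem at a point of largest violation. The argument keeps the original constants and also proves the theorem of \cite{Monteil2019} on which the original proof relies. When the coordinate change varies along the platoon, each coupling must be measured in the coordinates of the neighbour from which it comes.

\end{document}
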